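# Projection-Efficient DC Trust-Region Methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many projections onto a closed convex set $C\subseteq\mathbb R^n$ are needed to bring the standard trust-region criticality measure of a smooth nonconvex function below $\epsilon$. Gradient projection guarantees $O(\epsilon^{-2})$. We give a method, based on the DC (Difference of Convex functions) Algorithm, that needs $O(nF/\epsilon+n\log(2nR/r))$. Here $F$ bounds the initial optimality gap, $R$ is the radius in the criticality measure, and $r\le R$ is the radius of a known feasible ball around the starting point. No Lipschitz constant enters this bound. The number of derivative evaluations keeps its usual order: $\epsilon^{-2}$ for a Lipschitz gradient and $\epsilon^{-3/2}$ for a Lipschitz Hessian. Explicit convex subproblems are assumed to be solved exactly, and their cost is not counted.

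We then show that, for $n\ge41$ and $F/\epsilon$ at least a constant times $\log n$, the projection bound is optimal up to a factor $O(\log\Gamma)$, where $\Gamma=n(F/\epsilon)^{1/n}$. The lower bound holds for randomized algorithms that know the objective completely. Its instances have normalized Lipschitz constants polynomial in $\Gamma$.

**Keywords:** Trust-region methods, DC algorithm, projection complexity, lower bounds.

## 1 Introduction

The problem studied in this paper is

$$\min\ f(x)\quad\text{subject to}\quad x\in C, \tag{1}$$

where $f$ is smooth and possibly nonconvex, and the closed convex set $C\subseteq\mathbb R^n$ is accessed through its projection map $P_C$. We are given $x_0\in C$ with $f(x_0)-\inf_Cf\le F$. For a radius $R>0$, criticality is measured by

$$\chi(x)=\max\{\langle\nabla f(x),x-y\rangle:\ y\in C\cap B(x,R)\}. \tag{2}$$

With $R=1$, this is the usual measure in trust-region and regularization methods for convex constraints [4, 5]. With $R\ge\operatorname{diam}C$, it is the Frank–Wolfe gap.

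Le Thi, Huynh, Pham Dinh, Vaz, and Vicente [13] proposed solving trust-region subproblems by the DC Algorithm (DCA). They stressed that a step then costs as little as one projection, whereas a generalized Cauchy point may cost several. This raises the question of how many projections are needed in total.

If $\nabla f$ is $L$-Lipschitz, gradient projection reaches $\chi\le\epsilon$ after $O(LR^2F/\epsilon^2)$ projections. The Frank–Wolfe method uses $O(\epsilon^{-2})$ linear minimizations [12]. Cubic regularization lowers the number of evaluations to $O(\epsilon^{-3/2})$, but its analysis does not charge for access to $C$ [4].

The closest earlier work is by Hamaguchi, Marumo, and Takeda [8]. They prove that deterministic methods need $\Theta(\epsilon^{-2})$ projections, and that no uniform bound exists if only the Lipschitz constant of the Hessian is fixed. Their results concern unrestricted dimension and the stricter measure $\operatorname{dist}(-\nabla f(x),N(C,x))$, where $N(C,x)$ is the normal cone.

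Our purpose is to show that, for the measure (2) in dimension $n$, the answer is essentially $nF/\epsilon$.

- Theorem 3.1 gives the upper bound, which does not depend on the curvature of $f$. Up to an additive logarithmic term, it improves on gradient projection whenever $n\ll LR^2/\epsilon$.
- Theorem 4.1 gives a lower bound that matches it up to a logarithmic factor, when $n\ge41$ and $F/\epsilon$ and the allowed Lipschitz constants are large enough.

Both results carry over to linear minimization oracles on compact sets.

Bounds with $\epsilon^{-1}$ dependence, up to logarithms, were known for concave objectives (see [19]) and for quadratics on explicit polytopes [18]. Projections can also be saved when the objective is convex [6, 16]. We know of no such bound for a general nonconvex objective and a set given by an oracle. Our method combines inner polytopes, as in simplicial decomposition [10], with a barrier potential, as in [7, 18], and with the method of inscribed ellipsoids [15]. Hinder [9] used cutting planes differently, to save derivative evaluations in unconstrained nonconvex problems.

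Section 2 recalls DCA and constructs a barrier model of the feasible set. The method is stated and analyzed in Section 3. Section 4 proves the lower bound, and Section 5 concludes. Norms are Euclidean throughout, and $\mathbb B$ is the closed unit ball of the space at hand.

## 2 DC programming and barrier models

To minimize $g-h$, with $g$ and $h$ convex, DCA [14] repeats the two steps

$$q^l\in\partial h(y^l),\qquad y^{l+1}\in\arg\min_y\{g(y)-\langle q^l,y\rangle\}.$$

In [13], $g$ is a multiple of $\|y\|^2$ plus an indicator function, so the second step is a projection. We replace the indicator by a barrier for a polytope $K\subseteq C$ built from earlier projections.

Write $\hat x=(1,x)\in\mathbb R^{n+1}$. For a polytope $K\subset\mathbb R^n$ with nonempty interior, define

$$\phi_K(x)=\sup\{\log\det B-\langle u,\hat x\rangle:\ u\in\mathbb R^{n+1},\ B\succ0,\ \|B\hat s\|\le\langle u,\hat s\rangle\text{ for all vertices }s\text{ of }K\}. \tag{3}$$

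The constraints say that the ellipsoid $E=u+B\mathbb B$ lies in the cone

$$K^*=\{v:\ \langle v,\hat s\rangle\ge0\ \text{ for all }s\in K\}.$$

The objective is $J(E)=\log(\operatorname{vol}E/\operatorname{vol}\mathbb B)-\langle u,\hat x\rangle$.

Part (c) of the next lemma is the reason why the curvature of $f$ will not matter: adding a suitable vertex lowers the barrier by a constant, *without moving $x$*. Its proof adapts the volume inequality of Tarasov, Khachiyan, and Erlikh [15].

**Lemma 2.1**

*(a) The function $\phi_K$ is convex and lower semicontinuous. It is finite exactly on $\operatorname{int}K$, and differentiable there.*

*(b) If $K_0$ is symmetric about $x_0$ and $K\subseteq x_0+\lambda(K_0-x_0)$ with $\lambda>0$, then $\phi_K\ge\phi_{K_0}(x_0)-n\log\lambda$ everywhere.*

*(c) If $x\in\operatorname{int}K$, $\langle\nabla\phi_K(x),s-x\rangle\ge n+1$, and $K'=\operatorname{conv}(K\cup\{s\})$, then*

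$$\phi_{K'}(x)\le\phi_K(x)-\log(9/8).$$

**Proof.** (a) As a supremum of affine functions, $\phi_K$ is convex and lower semicontinuous.

If $x\notin\operatorname{int}K$, there is a unit vector $v\in K^*$ with $\langle v,\hat x\rangle\le0$. A feasible pair $(u,B)$ gives feasible pairs $(u+tv,B+tvv^\top)$ for $t\geq 0$, whose objective values tend to $+\infty$.

If $x\in\operatorname{int}K$, there is $\alpha>0$ with $\langle v,\hat x\rangle\ge\alpha\|v\|$ on $K^*$. Applying this to $u\pm Be$, with $\|e\|=1$, gives $\|u\|,\|B\|\le\langle u,\hat x\rangle/\alpha$. The superlevel sets in (3) are therefore compact, locally uniformly in $x$, and a maximizer $E=u+B\mathbb B$ exists. Scaling $(u,B)$ shows that $\langle u,\hat x\rangle=n+1$.

Let $E'\subseteq K^*$ be any ellipsoid. A linear change of variables shifts all log-volumes by the same constant. So, to compare $J(E)$ and $J(E')$, we may assume that $E=u+\mathbb B$ and $E'=u+d+D\mathbb B$ with $D\succ0$. We claim that $\operatorname{conv}(E\cup E')$ contains both ellipsoids $E_i=u+d/2+D_i\mathbb B$, where

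$$D_1=(I+D)/2,\qquad D_2=(D+dd^\top/4)^{1/2}.$$

Each point of $E_1$ is the midpoint of a point of $E$ and a point of $E'$. For $E_2$, fix a direction $a$ and put $\tau=\langle a,d\rangle/2$. The support function of $\operatorname{conv}(E\cup E')-u-d/2$ at $a$ equals

$$\sigma=\max\{\|a\|-\tau,\ \|Da\|+\tau\}\ge0.$$

Then $(\sigma+\tau)(\sigma-\tau)\ge\|a\|\|Da\|\ge\langle a,Da\rangle$, so $\sigma\ge\|D_2a\|$. This proves the claim.

Optimality of $E$ gives

$$J(E)\ge J(E_i)=\log\det D_i+\tfrac12\big(J(E)+J(E')-\log\det D\big).$$

If $b_1\le\dots\le b_{n+1}$ are the eigenvalues of $D$, it follows that

$$J(E)-J(E')\ \ge\ \log\max\Big\{\prod_j\frac{(1+b_j)^2}{4b_j},\ \ 1+\frac{\langle d,D^{-1}d\rangle}4\Big\}. \tag{4}$$

The right-hand side vanishes only if $E'=E$, so the maximizer is unique. Return to the original variables and write $u=(u_0,\bar u)$. Danskin's theorem gives $\nabla\phi_K(x)=-\bar u$.

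(b) Enlarging $K$ shrinks $K^*$, and so cannot increase $\phi_K$. An invertible affine map with linear part $A$, applied to both $K$ and $x$, lowers $\phi_K(x)$ by $\log|\det A|$. In particular, $\phi_{K_0}$ is symmetric about $x_0$, and hence minimal there. These three facts give (b).

(c) Let $E$ and $E'$ be the maximizers for $K$ and $K'$. The center $u$ of $E$ satisfies

$$\langle u,\hat s\rangle=n+1-\langle\nabla\phi_K(x),s-x\rangle\le0.$$

Thus $u\notin\operatorname{int}E'$, which means $\|D^{-1}d\|\ge1$. Hence $\langle d,D^{-1}d\rangle\ge b_1$. If $b_1\ge1/2$, the second term in the maximum in (4) is at least $9/8$. If $b_1\le1/2$, so is the first, since all its factors are at least one. □

## 3 The DC method with few projections

Let $p\in\{1,2\}$, and suppose that $\nabla^pf$ is Lipschitz continuous on $C$ with a known constant $L>0$. The case $p=2$ is the smoothness assumption of [13]. At the iterate $x_k$ we use the model

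$$m_k(y)=T_k(y)+L\|y-x_k\|^{p+1},$$

where $T_k$ is the Taylor polynomial of $f$ of degree $p$ at $x_k$. Taylor's theorem gives, for $y\in C$,

$$f(y)\le m_k(y)-\tfrac L2\|y-x_k\|^{p+1},\qquad\|\nabla f(y)-\nabla m_k(y)\|\le4L\|y-x_k\|^p. \tag{5}$$

The trust region is a polytope $K_k$ that is known to be feasible. The set $C$ is consulted only when the current point is nearly stationary for $f$ plus a multiple of the barrier of $K_k$.

**Algorithm 3.1 (DC method with a polyhedral trust region)**

**Step 0 (initialization):** Take $\epsilon>0$ and $r\in(0,R]$ with $B(x_0,r)\subseteq C$. Let $K_0=\{x:\|x-x_0\|_1\le r\}$, $\mu=\epsilon/(2(n+1))$, and $k=0$.

**Step 1 (DCA on the model):** Let $\rho=2L$ if $p=1$, and $\rho=\|\nabla^2f(x_k)\|+6L\operatorname{diam}K_k$ if $p=2$. Starting from $y^0=x_k$, compute

$$q^l=\rho y^l-\nabla m_k(y^l),\qquad y^{l+1}=\arg\min_y\Big\{\frac\rho2\|y\|^2+\mu\phi_{K_k}(y)-\langle q^l,y\rangle\Big\},$$

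until $w=q^l-\rho y^{l+1}$ satisfies $\|\nabla m_k(y^{l+1})+w\|\le\epsilon/(8R)$. Set $x_{k+1}=y^{l+1}$.

**Step 2 (test):** If $\|\nabla f(x_{k+1})+w\|>\epsilon/(4R)$, set $K_{k+1}=K_k$, increase $k$, and return to Step 1.

**Step 3 (projection):** Compute $z=P_C(x_{k+1}+2R^2w/\epsilon)$. If $\langle w,z-x_{k+1}\rangle\le\epsilon/2$, stop and return $x_{k+1}$.

**Step 4 (trust-region update):** Let $s$ be the point of $B(x_{k+1},R)$ nearest to $z$. Set $K_{k+1}=\operatorname{conv}(K_k\cup\{s\})$, increase $k$, and return to Step 1.

Each iteration evaluates derivatives at one new point, and the inner loop accesses neither $f$ nor $C$. By duality, $y^{l+1}=(q^l+\mu\bar u)/\rho$, where $(u,B)$ maximizes

$$\mu(\log\det B-u_0)-\|q^l+\mu\bar u\|^2/(2\rho)$$

under the constraints in (3). This is an explicit convex program with one second-order cone constraint per vertex. For $p=1$, a single inner iteration suffices.

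**Theorem 3.1** *Let $C$ be closed and convex, with $B(x_0,r)\subseteq C$ and $0<r\le R$. Let $\nabla^pf$ be $L$-Lipschitz on $C$, with $p\in\{1,2\}$, and let $f(x_0)-\inf_Cf\le F$. Put*

$$M=\frac{2F}{\epsilon}+\log\frac{18\,n^{3/2}R}{r}.$$

*Then Algorithm 3.1 returns a point $x\in C$ with $\chi(x)\le\epsilon$ after at most*

$$18(n+1)M$$

*projections. The number of iterations without a projection is at most $32M\,(32LR^{p+1}/\epsilon)^{1/p}$.*

**Proof.** By Lemma 2.1(a), the inner iterates lie in $\operatorname{int}K_k$ and $w=\mu\nabla\phi_{K_k}(y^{l+1})$. Each new vertex lies on the segment $[x_{k+1},z]$, so $K_k\subseteq C$ by induction.

Since $\|\nabla^2m_k\|\le\rho$ on $K_k$, the function $\frac\rho2\|\cdot\|^2-m_k$ is convex there. The other DC component is $\rho$-strongly convex. Each inner iteration therefore lowers $m_k+\mu\phi_{K_k}$ by at least $\frac\rho2\|y^{l+1}-y^l\|^2$. This function is bounded below, and $\|\nabla m_k(y^{l+1})+w\|\le2\rho\|y^{l+1}-y^l\|$. Hence Step 1 terminates.

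Define the potential $\Psi_k=f(x_k)+\mu\phi_{K_k}(x_k)$. By (5),

$$f(x_{k+1})+\mu\phi_{K_k}(x_{k+1})\le\Psi_k-\tfrac L2\|x_{k+1}-x_k\|^{p+1}. \tag{6}$$

In an iteration without a projection, $\|\nabla f(x_{k+1})-\nabla m_k(x_{k+1})\|>\epsilon/(8R)$. Then (5) and (6) give

$$\Psi_k-\Psi_{k+1}\ge\eta:=\frac L2\Big(\frac\epsilon{32LR}\Big)^{(p+1)/p}. \tag{7}$$

Now consider an iteration with a projection. Write $x=x_{k+1}$ and $t=2R^2/\epsilon$. The point $z$ maximizes $\langle w,y-x\rangle-\|y-x\|^2/(2t)$ over $y\in C$. Hence

$$\langle w,y-x\rangle\le\langle w,z-x\rangle+\epsilon/4\qquad\text{for all }y\in C\cap B(x,R).$$

If the algorithm stops, then $\chi(x)\le\epsilon/2+\epsilon/4+R\|\nabla f(x)+w\|\le\epsilon$.

If it does not stop, then $\langle w,s-x\rangle\ge\epsilon/2=\mu(n+1)$. This is clear when $s=z$. Otherwise $\|z-x\|>R$, and the projection inequality $t\langle w,z-x\rangle\ge\|z-x\|^2$ gives $\langle w,s-x\rangle\ge R^2/t=\epsilon/2$. Lemma 2.1(c) and (6) now yield

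$$\Psi_k-\Psi_{k+1}\ge\mu\log(9/8)\ge\mu/9. \tag{8}$$

Suppose that the first $k$ iterations consist of $N_0$ iterations of type (7) and $N_1$ of type (8). Then

$$K_k\subseteq B(x_0,(N_1+1)R)\subseteq x_0+\lambda(K_0-x_0),\qquad\lambda=\sqrt n\,(N_1+1)R/r.$$

Using Lemma 2.1(b), and then $\log v\le v-1$ at $v=(N_1+1)/(18n)$, we get

$$\eta N_0+\frac{\mu N_1}9\le F+\mu n\log\lambda\le\mu\Big((n+1)M+\frac{N_1+1}{18}-1\Big).$$

Therefore

$$\eta N_0+\mu(N_1+1)/18\le\mu(n+1)M=\epsilon M/2.$$

This bounds $N_0$ and $N_1+1$ as stated. So the algorithm stops, and the extra unit in $N_1+1$ accounts for its last projection. □

The projection bound in fact holds for every continuously differentiable $f$, if Step 1 is replaced by exact minimization of $f+\mu\phi_{K_k}$ and $w=-\nabla f(x_{k+1})$. Sets without a known interior ball can be treated as follows.

**Corollary 3.1** *Let $C$ be any closed convex set containing $x_0$, with $f(x_0)-\inf_Cf\le F$. Suppose that $\nabla f$ is $L$-Lipschitz and bounded in norm by $G$ on $C+R\mathbb B$, for known $L,G>0$. Then a point $x\in C$ with $\chi(x)\le\epsilon$ can be found with*

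$$O\Big(\frac{nF}\epsilon+n\log\Big(n\Big(2+\frac{LR^2+GR}\epsilon\Big)\Big)\Big)$$

*projections onto $C$.*

**Proof.** Let $r=\min\{R,\epsilon/(2LR),\epsilon/G\}$. Run the algorithm on $C_r=C+r\mathbb B$ with tolerance $\epsilon/2$. The initial gap is at most $F+\epsilon$, and $P_{C_r}(q)$ is the point of $B(P_C(q),r)$ nearest to $q$.

Let $y$ be the output and $x=P_C(y)$. If $v\in C\cap B(x,R)$, then $v+y-x\in C_r\cap B(y,R)$. Thus $\langle\nabla f(x),x-v\rangle\le\epsilon/2+LrR\le\epsilon$. □

When $R\ge\operatorname{diam}C$, the proof of Theorem 3.1 also works if $z$ is a maximizer of $\langle w,\cdot\rangle$ over $C$. Under the assumptions of that theorem, a Frank–Wolfe gap of $\epsilon$ is therefore reached with at most $18(n+1)M$ linear minimizations.

## 4 A lower bound on the number of projections

**Theorem 4.1** *There are absolute constants $c,c'>0$ with the following property. Let $n\ge41$, let $R,F,\epsilon>0$ satisfy $F/\epsilon\ge c'\log n$, and put $\Gamma=n(F/\epsilon)^{1/n}$. Then there are $f\in C^\infty(\mathbb R^n)$, a point $x_0$, and a family $\mathcal C$ of compact convex sets such that:*

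*(i) Every $C\in\mathcal C$ satisfies the assumptions of Theorem 3.1 for both values of $p$, with $r=R/2$ and $L\le\Gamma^{c'}F/R^{p+1}$.*

*(ii) Suppose that a randomized algorithm knows $f$ and $\mathcal C$, and makes at most*

$$\frac{c\,nF}{\epsilon\log\Gamma}$$

*exact projections. Then, for some $C\in\mathcal C$, it returns a point $x\in C$ with $\chi(x)\le\epsilon$ with probability at most $1/4$.*

Theorem 3.1 gives $O(nF/\epsilon)$ on these instances. If $F/\epsilon\le2^n$, the two bounds differ by a factor $O(\log n)$, and the Lipschitz constants are bounded independently of $\epsilon$.

The set $C$ will consist of a known body with $T$ small hidden protrusions. Each protrusion encodes a linear system whose solution locates the next one. Three ideas come from earlier work:

- hiding a descent path [2, 3, 17];
- storing the predecessor to make the path reversible [11];
- using the fact that few matrix-vector products leave a large random block unexplored [1].

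### 4.1 The feasible sets

Fix integers $m\ge1$ and $T\ge2048$, and set

$$\zeta=2^{-14}m^{-2},\qquad\gamma=1-\zeta,\qquad\delta=\zeta^2T^{-2/m}.$$

We identify $\mathbb C^m$ with $\mathbb R^{2m}$, so that $\langle a,b\rangle=\operatorname{Re}a^*b$. Fix points $\tau_1,\dots,\tau_T$ of its unit ball that are pairwise at least $\delta$ apart. They exist because a maximal such set has at least $\delta^{-2m}$ points.

For $1\le j\le T$, draw independently a Haar unitary $m\times m$ matrix $Q_j$ and a uniform unit vector $v_j$. Let $\kappa_0=0$, let $\kappa_1$ be a fixed unit vector, and put

$$\kappa_{j+1}=(I-\gamma Q_j)^{-1}d_j,\qquad d_j=(Q_j-\gamma I)v_j.$$

The matrix $(I-\gamma Q_j)^{-1}(Q_j-\gamma I)$ is unitary. Hence $\kappa_2,\dots,\kappa_{T+1}$ are independent uniform unit vectors.

We say that a nonzero vector $a$ *hits* $\kappa_j$ if $\big\|a/\|a\|-\kappa_j\big\|\le\delta$. Equivalently, $\langle a,\kappa_j\rangle\ge(1-\delta^2/2)\|a\|$. Let $\mathcal S$ be the event that $\kappa_1,\dots,\kappa_T$ are pairwise more than $2\delta$ apart. On $\mathcal S$, no vector hits two of them.

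A *block* of variables is a pair $(a,u)$, with $a\in\mathbb C^m$ and $u=(y,z,b,s)\in(\mathbb C^m)^4$. Define

$$A=(1-\delta^2/2)\mathbb B\times4\mathbb B,\qquad S_j=\{\kappa_j\}\times\{(y,\,Q_jy+d_j,\,\kappa_{j-1},\,\tau_j):\ \|y\|\le1\},$$

and $D_j=\operatorname{conv}(A\cup S_j)$. Points of $S_j$ have $\|u\|\le\sqrt{12}$. With congruences taken modulo 4, put

$$C_i=\operatorname{conv}\Big(A\cup\bigcup_{j\equiv i}S_j\Big),\qquad C=[-3,T-1]\times C_0\times C_1\times C_2\times C_3\subset\mathbb R^{40m+1}.$$

The family $\mathcal C$ consists of the sets obtained on $\mathcal S$. Each contains $B(x_0,1/2)$, where $x_0=(-2,0,\dots,0)$.

**Lemma 4.1** *Let $q=(q_a,q_u)$ be a block, with $q_u=(q_y,q_z,q_b,q_s)$.*

*(a) Assume $\mathcal S$. If $q_a$ hits some $\kappa_j$ with $1\le j\le T$ and $j\equiv i$, then $P_{C_i}(q)=P_{D_j}(q)$. Otherwise $P_{C_i}(q)=P_A(q)$.*

*(b) Assume $\mathcal S$. Every $(a,u)\in C_i$ is within distance $16(1-\|a\|^2)/\delta^2$ of some $S_j$.*

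*(c) The point $P_{D_j}(q)$ is determined by $q$, $\kappa_{j-1}$, $\kappa_j$, $d_j$, and the products $Q_j^*d_j$, $Q_jq_y$, $Q_j^*q_z$.*

**Proof.** (a) The support functions satisfy

$$\sigma_A(w)=(1-\delta^2/2)\|w_a\|+4\|w_u\|,\qquad\sigma_{S_j}(w)\le\langle w_a,\kappa_j\rangle+\sqrt{12}\,\|w_u\|.$$

So if $w\ne0$ and $\sigma_{S_j}(w)\ge\sigma_A(w)$, then $w_a$ hits $\kappa_j$.

Let $w^0=q-P_A(q)$, and note that $w_a^0$ is a nonnegative multiple of $q_a$. If $\sigma_{S_j}(w^0)\le\sigma_A(w^0)$ for all $j\equiv i$, then $P_A(q)$ is also the projection onto $C_i$ and onto each of these $D_j$.

Otherwise $\sigma_{S_j}(w^0)>\sigma_A(w^0)$ for some $j\equiv i$. Then $q_a$ hits $\kappa_j$ and $P_{D_j}(q)\notin A$. Put $w=q-P_{D_j}(q)$. The point $P_{D_j}(q)$ maximizes $\langle w,\cdot\rangle$ on $D_j$ and gives positive weight to a point of $S_j$, so $\sigma_{S_j}(w)\ge\sigma_A(w)$. Either $w=0$, or $w_a$ hits $\kappa_j$ and no other $\kappa_l$. In both cases $\sigma_{C_i}(w)=\sigma_{D_j}(w)$, and so $P_{C_i}(q)=P_{D_j}(q)$.

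(b) By (a), the point lies in some $D_j$. Write it as $(1-\lambda)x'+\lambda x''$, with $x'\in S_j$ and $x''\in A$. Then $1-\|a\|^2\ge1-\|a\|\ge\lambda\delta^2/2$, while $\|x'-x''\|\le8$.

(c) Let $V=\{(y,Q_jy,0,0):y\in\mathbb C^m\}$ and $o=(0,d_j,\kappa_{j-1},\tau_j)$. Then

$$S_j=\{\kappa_j\}\times\big(o+(V\cap\sqrt2\,\mathbb B)\big),\qquad P_V(y,z,b,s)=\tfrac12(y+Q_j^*z,\ Q_jy+z,\ 0,\ 0).$$

Let $Z$ be the real span of $o$, $q_u$, $P_Vo$, and $P_Vq_u$. It is invariant under $P_V$, so $P_Z$ commutes with $P_V$. The nonexpansive map $I\times P_Z$ therefore sends $D_j$ into itself, and it fixes $q$. Hence $P_{D_j}(q)$ is the projection of $q$ onto the image of $D_j$. That image is determined by $\kappa_j$, $o$, $Z$, and $V\cap Z=\operatorname{span}\{P_Vo,P_Vq_u\}$. □

### 4.2 The objective function

Write $x=(t,x^0,x^1,x^2,x^3)$ with $x^j=(a^j,y^j,z^j,b^j,s^j)$, reading superscripts modulo 4. Let $e_0(x)=\|a^1-\kappa_1\|^2$. For $1\le j\le T-1$, let $\nu_j=1-\|a^j\|^2$ and

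$$e_j(x)=\nu_j+\|s^j-\tau_j\|^2+\|y^j-\gamma z^j\|^2+\|a^{j+1}-z^j\|^2+\|a^{j-1}-b^j\|^2.$$

On $C$ we have $\nu_j\ge0$ and $0\le e_j\le140$. Fix two $C^\infty$ functions:

- $\psi:\mathbb R\to[0,1]$, equal to 1 on $[-\frac12,\frac12]$ and to 0 outside $(-1,1)$;
- $h:\mathbb R\to[-1,1]$, equal to $-1$ on $(-\infty,1]$ and to 1 on $[2,\infty)$, with $h'>0$ on $(1,2)$.

With $\Lambda=1+2\delta^{-10}$, define

$$H(x)=\sum_{j=0}^{T-1}\big(\Lambda^{\psi(t-j)}-1\big)e_j(x),\qquad f(x)=(t+4)\,h(H(x)).$$

The function $f$ does not depend on the random data. It satisfies $f(x_0)-\inf_Cf\le T+1$. At most two weights in $H$ are nonzero at any $t$, so the derivatives of $f$ up to order three are bounded on $C$ by $T\Lambda^{O(1)}$.

**Lemma 4.2** *There is an absolute constant $c_1>0$ such that, on $\mathcal S$ and with $R=1$, every $x\in C$ with $\chi(x)\le c_1/\log\Lambda$ has a component $a^T$ that hits $\kappa_T$.*

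**Proof.** We first show that, for $x\in C$ and $0\le j\le T-1$,

$$H(x)\le2\ \text{ and }\ |t-j|\le\tfrac12\quad\Longrightarrow\quad\|a^l-\kappa_l\|\le\delta^4\ \text{ for all }l\ge1\text{ with }|l-j|\le1. \tag{9}$$

The premise gives $e_j(x)\le\delta^{10}$, which settles the case $j=0$. For $j\ge1$, Lemma 4.1(b) gives a point $x'\in S_{j'}$, for some $j'$, within $16\delta^8\le\delta^5$ of $x^j$. Then $\|\tau_{j'}-\tau_j\|\le2\delta^5$, so $j'=j$. It follows that $\|a^j-\kappa_j\|\le\delta^5$ and $\|a^{j-1}-\kappa_{j-1}\|\le2\delta^5$.

The components $y',z'$ of $x'$ satisfy $\|y'-\gamma z'\|\le3\delta^5$ and $z'-\kappa_{j+1}=Q_j(y'-\gamma\kappa_{j+1})$. Therefore

$$\|z'-\kappa_{j+1}\|\le3\delta^5+\gamma\|z'-\kappa_{j+1}\|.$$

This gives $\|a^{j+1}-\kappa_{j+1}\|\le2\delta^5+3\delta^5/\zeta\le\delta^4$, and proves (9).

Next, put $\alpha=(t+4)h'(H(x))$. We show that

$$\chi(x)\ge\alpha/32. \tag{10}$$

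We may assume $1<H(x)<2$, so that $t\in[j,j+1]$ for some $-1\le j\le T-2$. Let

$$\xi_l=(\kappa_l,\ \gamma\kappa_{l+1},\ \kappa_{l+1},\ \kappa_{l-1},\ \tau_l)\in S_l\quad(l\ge1),\qquad\xi_l=0\quad(l\le0).$$

Let $x^*\in C$ have the same $t$ as $x$, and have $l$-th block $\xi_l$ for $l=j-1,\dots,j+2$. Only the terms $e_l$ with $l\in\{j,j+1\}$ and $l\ge0$ contribute to $H$, and all their summands vanish at $x^*$.

We have $\langle\nabla e_0(x),x-x^*\rangle=2e_0(x)$ whenever $e_0$ contributes. For a contributing index $l\ge1$, (9) gives $\|a^l-\kappa_l\|\le\delta^4$, and hence $\nu_l\le2\delta^4$. By Lemma 4.1(b), $a^l$ is within $16\nu_l/\delta^2\le32\delta^2$ of some $\kappa_{l'}$. The event $\mathcal S$ forces $l'=l$. Thus

$$\|a^l-\kappa_l\|^2\le\delta^4\cdot16\nu_l/\delta^2\le\nu_l/2,$$

and consequently

$$\langle\nabla e_l(x),x-x^*\rangle=2(e_l-\nu_l)+\nu_l-\|a^l-\kappa_l\|^2\ge e_l/2.$$

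Summing gives $\langle\nabla f(x),x-x^*\rangle\ge\alpha H(x)/2\ge\alpha/2$. Since $\|x-x^*\|\le16$, (10) follows.

Finally, $\partial_tf=h(H)+\alpha\,\partial_tH$. Where $\alpha\ne0$ we have $H<2$, and so

$$|\partial_tH|\le\|\psi'\|_\infty(\log\Lambda)(H+280)\le282\|\psi'\|_\infty\log\Lambda.$$

Suppose that $\chi(x)\le c_1/\log\Lambda$ with $c_1$ small enough. Then $\chi(x)<1/8$, and (10) gives $\alpha|\partial_tH|\le1/4$. It also gives $h'(H)\le\alpha<\min\{h'(v):|h(v)|\le1/2\}$, so $|h(H)|>1/2$.

If $h(H)>1/2$, then $t>-1$ and $\partial_tf\ge1/4$. Decreasing $t$ by one shows that $\chi(x)\ge1/4$, a contradiction. Hence $H<2$ and $\partial_tf\le-1/4$. Since $\chi(x)<1/8$, we must have $t>T-3/2$. Now (9) with $j=T-1$ gives $\|a^T-\kappa_T\|\le\delta^4$, so $a^T$ hits $\kappa_T$. □

### 4.3 The cost of one linear system

**Lemma 4.3** *Let $Q$ be a Haar unitary $m\times m$ matrix, $v$ a known unit vector, and $\kappa=(I-\gamma Q)^{-1}(Q-\gamma I)v$. An algorithm adaptively computes at most $m/2$ products with $Q$ or $Q^*$, the first being $Qv$. With probability at least $1/2$, it computes no product $Qw$ with $\|w-\kappa\|\le\delta$.*

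**Proof.** Let $G=(I-\gamma Q)^{-1}$ and $\Pi=G+G^*-I=(1-\gamma^2)G^*G\succeq0$. Direct calculation gives

$$v+\gamma\kappa=(1-\gamma^2)Gv,\qquad v^*\Pi v=\|v+\gamma\kappa\|^2/(1-\gamma^2). \tag{11}$$

Let $\mathcal F$ be the information in the computed products. It specifies $Q$ on a complex subspace $X$ of dimension at most $m/2$. By invariance of Haar measure and induction on the products, $Q$ is conditionally uniform among the unitary matrices with this restriction. Its conditional law is therefore invariant under

$$Q\mapsto Q_\omega=Q(P_X+\omega P_{X^\perp}),\qquad|\omega|=1.$$

For $e\in X^\perp$, the map $\omega\mapsto(I-\gamma Q_\omega)^{-1}e$ is holomorphic near the closed unit disc and equals $e$ at $\omega=0$. Averaging over the circle gives $\mathbb E[Ge\mid\mathcal F]=e$. Hence

$$\mathbb E[\operatorname{tr}\Pi\mid\mathcal F]\ge m/2,\qquad\mathbb E\operatorname{tr}\Pi=m,$$

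where the second identity is the case of no products.

Write $\Pi=\sum_i\pi_ig_ig_i^*$ in an orthonormal eigenbasis of $Q$. Given the eigenvalues, each $g_i$ is uniform up to phase, so $|g_i^*v|^2<\theta/m$ has conditional probability at most $\theta$. Let $\mathcal G$ be an event determined by $\mathcal F$, and take $\theta=\Pr(\mathcal G)/4$. Then

$$\mathbb E[1_{\mathcal G}\,v^*\Pi v]\ge\frac\theta m\big(\mathbb E[1_{\mathcal G}\operatorname{tr}\Pi]-\theta m\big)\ge\frac{\Pr(\mathcal G)^2}{16}. \tag{12}$$

We take for $\mathcal G$ the event that some computed product $Qw$ satisfies

$$\|(I-\gamma Q)w-(Q-\gamma I)v\|\le2\delta\quad\text{and}\quad\|v+\gamma w\|\le9\zeta m.$$

On $\mathcal G$ we have $\|w-\kappa\|\le2\delta/\zeta\le2\zeta$, so (11) gives $v^*\Pi v\le121\zeta m^2$. By (12),

$$\Pr(\mathcal G)\le16\cdot121\,\zeta m^2<1/4.$$

Conversely, if the algorithm computes $Qw$ with $\|w-\kappa\|\le\delta$, and if $\|G\|\le4m$, then (11) shows that $\mathcal G$ occurs.

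It remains to bound the probability that $\|G\|>4m$. We have $|1-\gamma e^{i\vartheta}|\ge|\vartheta|/\pi$ for $|\vartheta|\le\pi$, so this event requires an eigenangle of $Q$ with $|\vartheta|<\pi/(4m)$. By rotation invariance, the expected number of such angles is $1/4$. The total probability is thus at most $1/4+1/4$. □

### 4.4 Proof of Theorem 4.1

We first take $R=1$ and $n=40m+1$. Fix the random seed of an algorithm that makes at most $mT/2048$ projections. Split each projection into four successive block queries, and count the output as four more. There are at most $mT/256$ block queries.

We run the algorithm against a modified oracle that keeps a counter $\ell$, initially 1. It handles a query $q$ to block $i$ as follows.

1. If $\ell<T$ and $q_a$ hits $\kappa_{\ell+1}$, it increases $\ell$ by one.
2. It returns $P_{D_j}(q)$ for the least $j$ with $1\le j\le\ell$ and $j\equiv i$ such that $q_a$ hits $\kappa_j$. If there is no such $j$, it returns $P_A(q)$.

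Call a query *premature* if it hits some $\kappa_j$, $j\le T$, when the counter before the query is at most $j-2$. Queries made at such counter values depend only on the pairs $(Q_l,v_l)$ with $l\le j-2$, and $\kappa_j$ is independent of these pairs.

A cap of chordal radius $\varrho\le1$ in the unit sphere of $\mathbb C^m$ has normalized measure at most $\varrho^{2m-1}\le\varrho^m$. So the probability that $\mathcal S$ fails, or that some query is premature, is at most

$$T^2(2\delta)^m+mT^2\delta^m\le(m+1)(2\zeta^2)^m<0.01.$$

Outside this event, Lemma 4.1(a) shows that the modified oracle gives the true answers. By Lemma 4.2, an output with $\chi\le c_1/\log\Lambda$ then requires the counter to reach $T$.

Let $k=\lfloor m/32\rfloor$. Call $\ell$ *fast* if the counter reaches $\ell$ and then reaches $\ell+1$ within $k$ further queries. We claim that this has probability at most $1/2$, conditionally on the pairs $(Q_l,v_l)$ with $l<\ell$. This is trivial for $k=0$, so let $k\ge1$.

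Those pairs determine the run up to the moment when the counter reaches $\ell$. Condition also on $v_\ell$. By Lemma 4.1(c), the following products with $Q_\ell$ or $Q_\ell^*$ simulate the next $k$ queries, up to the first one that hits $\kappa_{\ell+1}$:

- two products to obtain $d_\ell$ and $Q_\ell^*d_\ell$;
- two products to answer the query that raised the counter to $\ell$;
- two products to answer each later query, and one more to compute $Q_\ell q_a/\|q_a\|$ when $q_a\ne0$.

The total is at most $4+3k\le m/2$, so Lemma 4.3 proves the claim.

The number of values $\ell\le T-1$ that are not fast therefore stochastically dominates a binomial variable with parameters $T-1$ and $1/2$. If the counter reaches $T$, each such value consumes more than $m/32$ queries, so there are at most $T/8$ of them. By Hoeffding's inequality, this has probability at most $e^{-(T-1)/8}$.

Conditionally on $\mathcal S$, the algorithm thus succeeds with probability at most

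$$\frac{0.01+e^{-(T-1)/8}}{0.99}<\frac14.$$

Averaging over the seed gives a set $C\in\mathcal C$ on which the success probability is at most $1/4$.

It remains to choose the parameters. For general $n\ge41$, let $m=\lfloor(n-1)/40\rfloor\ge n/80$, and pad $C$ with factors $[-1,1]$. Put

$$T=\Big\lfloor\frac{c_2F}{\epsilon\log\Gamma}\Big\rfloor,$$

where $c_2\le1$ is a small absolute constant. For $c'$ large enough we have $T\ge2048$. Since $T\le F/\epsilon$, we also have $\Lambda\le\Gamma^{c_3}$ for an absolute constant $c_3$ that does not depend on $c_2$.

Multiply $f$ by $\epsilon(\log\Lambda)/c_1$ and dilate the space by $R$. The tolerance in Lemma 4.2 becomes $\epsilon$. The initial gap is at most $2Tc_3\epsilon(\log\Gamma)/c_1$, which is at most $F$ if $c_2\le c_1/(2c_3)$. The Lipschitz constant of $\nabla^pf$ on $C$ is at most $\Gamma^{O(1)}F/R^{p+1}$. Finally, $mT/2048\ge c\,nF/(\epsilon\log\Gamma)$ for an absolute constant $c>0$. □

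The theorem also holds for an oracle that returns the least-norm maximizer of $\langle q,\cdot\rangle$ over $C$. For a nonzero block $q$, any set $S_j$ with $\kappa_j$ not hit by $q_a$ satisfies $\sigma_{S_j}(q)<\sigma_A(q)$, which gives the analogue of Lemma 4.1(a). The map $I\times P_Z$ preserves $\langle q,\cdot\rangle$ and does not increase norms, which gives the analogue of Lemma 4.1(c). Since the Frank–Wolfe gap is at least $\chi$, the lower bound applies to it as well.

## 5 Conclusions

For the criticality measure (2), about $n$ projections pay for a decrease of $\epsilon$ in a barrier potential, whatever the curvature of the objective. In the parameter range of Theorem 4.1, no algorithm improves on the resulting count $nF/\epsilon$ by more than a logarithmic factor.

These are results about oracle calls. The log-determinant subproblems cost far more than a projection onto a box, and we have not tested the method numerically. Two questions remain open: whether the factor $\log\Gamma$ can be removed, and what the exact complexity is when the Lipschitz constants are smaller than Theorem 4.1 requires.
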